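\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\Tb{\mathcal{T}}
\def\X{\mathcal{X}}
\def\B{\mathcal{B}}
\def\e{\mathbf{e}}
\def\ut{{\underline t}}
\def\dist{{\rm dist}}

\title{The time step needed to simulate noise-induced bursting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak white noise of intensity $\sigma$, added to the voltage equation of a conductance-based
neuron, can break tonic spiking into bursts. Hitczenko and Medvedev argued that a numerical scheme
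which is accurate over one spike should also reproduce the distribution of the number of spikes in
a burst. We determine how accurate the scheme has to be. We assume that the spiking cycle is
exponentially stable, that it is the only regime of sustained firing, and that the gating variables
vary along it and have distinct mean rates. For time steps $h\le\sigma$, we prove that the exact and
the Euler--Maruyama spike counts become exponentially distributed as $\sigma\to0$, with
asymptotically equal means if $h=o(\sigma^2)$. If the optimal escape path is unique, the logarithm of
the ratio of the means is $(\Gamma+o(1))h/\sigma^2+o(1)$, where $\Gamma$ is an integral along this
path. We construct a model with $\Gamma>1/2$. Thus the condition $h=o(\sigma^2)$ cannot be relaxed
in general, although $h=o(\sigma)$ suffices over any fixed number of spikes. Integrating the drift
to higher order, or exactly, before adding the noise does not relax it either.
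\end{abstract}

\section{Introduction}

The statistics of the firing patterns of stochastic neuronal models are usually found by simulation.
When a pattern is shaped by rare events, the simulation has to run far beyond the times covered by the
standard error estimates. Noise-induced bursting is a typical case. A neuron that would otherwise
fire periodically is occasionally driven away from its limit cycle by noise of small intensity $\sigma$.
The number $N$ of spikes fired before this happens is exponentially large in $\sigma^{-2}$.
Hitczenko and Medvedev \cite{HM09} derived a geometric law for $N$ from the linearized Poincar\'e
map (see also \cite{HM13}) and compared it with Euler--Maruyama simulations of a conductance-based
model. Their paper ends with an informal argument in support of these simulations: the law of $N$ is
determined by the first return map, so the scheme needs to be accurate only over times comparable
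with one period. A rigorous justification was left open.

In this paper we give such a justification and show where it stops. We treat conductance-based
models with additive noise in the voltage equation, which is the type I forcing of \cite{HM09}.
The end of a burst is detected from the voltage trace. We assume that the spiking cycle is
exponentially stable, that no other regime of sustained firing exists, and that the gating variables
vary along the cycle and have distinct mean rates. Let $\hat N$ be the spike count produced by the
continuously interpolated Euler--Maruyama scheme with step $h\le\sigma$, where $1/h$ is an integer.
We prove that $N/\E N$ and $\hat N/\E\hat N$ converge to the exponential law as $\sigma\to0$. If the
escape path of least action is unique, then
\begin{equation}\label{intro}
\log\frac{\E N}{\E\hat N}=\bigl(\Gamma+o(1)\bigr)\frac h{\sigma^2}+o(1),
\end{equation}
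where $\Gamma$ is an explicit integral along that path. Without uniqueness we obtain upper and lower
bounds of the same form. The simulated law is therefore asymptotically correct when $h=o(\sigma^2)$.
We construct a model with $\Gamma>1/2$, for which this condition is also necessary. By contrast,
$h=o(\sigma)$ is enough for accuracy over one period. If $h$ is of order $\sigma^{3/2}$, for example,
no statistical test can tell the simulated voltage from the exact one over $o(1/\sigma)$ spikes, and
yet the mean length of the simulated bursts in our model is too small by a factor of at least
$\exp(c\sigma^{-1/2})$. A better integrator for the drift does not remove the restriction. Suppose
that the drift is advanced by a method of order two or more and the noise is added afterwards.
Then $h=o(\sigma^2)$ is necessary in every model of our class whose optimal paths end at a voltage
threshold.

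At a fixed noise level, the error of the Euler scheme in exit problems was analyzed by Gobet
\cite{Gob} and by Gobet and Menozzi \cite{GM}; see \cite{Man} for recent work on mean first passage
times. On bounded time intervals, schemes for small noise are studied in \cite{MT}, and the spike counts
of discretized integrate-and-fire networks in \cite{DCLX}. These results do not control the relative
error of an exponentially small escape rate. Neither does the convergence of the large deviation rate
function of a scheme, which is studied for instance in \cite{CHJS}, because it leaves a factor
$\exp(o(\sigma^{-2}))$ undetermined. The exponential exit law goes back to Day \cite{Day}, and
geometric laws for a nonlinear neuronal model with nondegenerate noise were proved in \cite{BL}.
The form of \eqref{intro} can be anticipated from the Freidlin--Wentzell theory \cite{FW} and from the
formal calculation of the linear response of an activation energy in \cite{SDRV}. To our knowledge, a
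comparison at the precision of \eqref{intro} has not been proved for escape from a limit cycle.

The process is irreversible and the noise acts on one variable only. We do not know the prefactor of
either mean in \eqref{intro}, and we compare the two processes directly instead. The gating variables
are functionals of the voltage with fading memory, a property used for system identification in
\cite{BSS}. Hence Girsanov's theorem applies to the two voltage traces, even though the laws of the full
trajectories are mutually singular. This use of Girsanov's theorem is borrowed from the ergodic theory
of degenerately forced equations \cite{EMS}. We evaluate the likelihood ratio on the escaping
trajectories by means of F\"ollmer's drift \cite{Fol,Leh} and a compactness argument in the spirit of
\cite{BD}. Nummelin's splitting \cite{Num} then carries the comparison to exponentially long times.

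Section 2 describes the model and the schemes and states the main theorem. Section 3 studies the paths
of nearly minimal action. In Section 4 we compare the exact and the numerical probabilities of escape
on a time interval of polylogarithmic length. Section 5 relates these probabilities to the number of
spikes in a burst and completes the proof. The lower bounds on $\Gamma$ are proved in Section 6.
A controllability lemma is deferred to the appendix.

\section{The model}

\subsection{The deterministic model}

The state $x=(v,z)$ consists of the voltage $v$ and of $k\ge1$ gating variables:
\begin{equation}\label{ode}
\dot v=F(v,z),\qquad \dot z^i=g^i(v,z):=b_i(v)\bigl(z^i_\infty(v)-z^i\bigr),\quad i=1,\dots,k.
\end{equation}
We write $f=(F,g)$ and $\e=(1,0,\dots,0)^T$, and we give the voltage component of a vector the index $0$.
The functions $F$, $b_i$ and $z^i_\infty$ are of class $C^2$ and are bounded together with their first two
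derivatives, and $b_i\ge b>0$. In applications, boundedness is arranged by a cut-off outside the
physiological range. The phase space is $\X=\R\times Z$, where $Z$ is a compact box whose interior contains the
closure of the range of $z_\infty$. After a cut-off, the model simulated in \cite[Section 5]{HM09} has this
form with $k=2$. Its slow variable is one of the $z^i$, and we keep the rate of that variable fixed.

Next we specify when a burst ends. Fix an integer $r\ge1$. Let $Q$ be the minimum of finitely many convex
functionals $Q^j$ on $C[-r,0]$, each of which has Lipschitz constant at most $1$ and takes a negative value.
We require that
\begin{equation}\label{vmax}
Q(\psi)\le v_{\max}-|\psi(0)|
\end{equation}
for some constant $v_{\max}$. Along a trajectory we put $Q_t=Q(v_{t+\cdot})$. The burst ends at the time
\[
\tau=\inf\{t\ge r:\ Q_t\le0\}.
\]
Typical choices of $Q^j$ are the {\em thresholds} $\psi(0)-v_-$ and $v_+-\psi(0)$, and the functional
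$\frac12(\max\psi-\min\psi)-a$ with $a>0$, which detects a silent interval of length $r$.
A {\em spike} is an upcrossing of a fixed interval $[v_1,v_2]$ by the voltage. We make three assumptions.

\begin{description}
\item[(TS)] System \eqref{ode} has an exponentially stable limit cycle $L=\{\phi(t)\}$ of period $\Tb$, along
which $Q_t>0$. The voltage of $\phi$ takes each of the values $v_1<v_2$ exactly twice per period, with nonzero
derivative.
\item[(UF)] Every trajectory of \eqref{ode} in $\X$ either tends to $L$ or has $Q_t<0$ for some $t\ge r$.
\item[(DR)] No gating variable is constant on $L$, and the integrals of $b_1,\dots,b_k$ over one period of $\phi$
are pairwise distinct.
\end{description}

Thus (TS) provides tonic spiking, and (UF) says that it is the unique regime of sustained firing.
Equilibria are permitted by (UF) as long as $Q$ detects them. Assumption (DR) makes the noise reach all
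directions near $L$.

\subsection{The randomly perturbed model and its discretization}

Let $w$ be a scalar Wiener process and put $\ut=h\lfloor t/h\rfloor$. We compare the solutions of
\begin{align}
dx_t&=f(x_t)\,dt+\sigma\e\,dw_t,\label{sde}\\
d\hat x_t&=f_h(\hat x_\ut)\,dt+\sigma\e\,dw_t.\label{scheme}
\end{align}
Here $f_h=(F_h,g_h)$ is a $C^1$ vector field such that
\[
\|f_h-f\|_{C^1(\X)}=O(h)\qquad\mbox{and}\qquad (f_h-f)/h\to f_1\ \mbox{ uniformly on }\X\mbox{ as }h\to0 .
\]
The choice $f_h=f$, $f_1=0$ gives the Euler--Maruyama scheme with its usual continuous interpolation. If
$x+hf_h(x)$ is a Runge--Kutta step of order at least two for \eqref{ode}, or the exact flow, then
$f_1=\frac12Df\,f$. Throughout the paper,
\begin{equation}\label{regime}
\sigma\to0,\qquad h=h(\sigma)\le\sigma,\qquad 1/h\in\mathbb N .
\end{equation}
The last condition places the integer times on the grid. The letters $c$ and $C$ stand for positive constants
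that do not depend on $\sigma$ or $h$.

One step of \eqref{scheme} sends $\hat z^i$ to $(1-hb_i)\hat z^i+hb_i(z^i_\infty+O(h))$, so $\X$ is invariant
for small $h$. The derivative of this step is ${\rm diag}(1-hb_i)+O(h^2)$ in $\hat z$ and $O(h)$ in the voltage.
Consequently, the responses $z,z'$ of the gating variables to two prescribed voltage traces $v,v'$ satisfy
\begin{equation}\label{clamp}
|z_t-z'_t|\le Ce^{-ct}|z_0-z'_0|+C\sup_{0\le s\le t}e^{-c(t-s)}|v_s-v'_s| ,
\end{equation}
both for the scheme and for the exact equation.

Let $N$ and $\hat N$ be the numbers of spikes completed by \eqref{sde} and \eqref{scheme} up to the ends of their
respective bursts. Both processes start from the same point of $L$.

\subsection{The accuracy of the scheme}

We first record the accuracy over short times. The proof is in Section 4.1.

\begin{prop}\label{short}
The total variation distance between the laws of the voltage traces of \eqref{sde} and \eqref{scheme} on $[0,t]$
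is at most $C\sqrt{t(h+h^2/\sigma^2)}$. For fixed $t$, we also have
$\E\sup_{s\le t}|\hat x_s-x_s|=O(h+\sigma\sqrt h)$.
\end{prop}

If $h=o(\sigma)$, the numerical error over a period is thus negligible even in comparison with the noise.
The error in the length of a burst is described by a variational problem.

\begin{df}
A {\em controlled path} is a solution $x:(-\infty,0]\to\X$ of $\dot x=f(x)+u\e$, with $u\in L^2(-\infty,0]$, such
that $\dist(x_t,L)\to0$ as $t\to-\infty$. Its {\em action} is $I=\frac12\int u^2dt$. Let $V$ be the infimum of $I$
over the controlled paths with $Q_0\le0$. The paths that attain it are called {\em optimal}.
\end{df}

The {\em costate} $\lambda=(\lambda^0,\dots,\lambda^k)$ of a path is given by
\begin{equation}\label{costate}
\lambda^0_t=u_t,\qquad
\lambda^i_t=\int_t^0u_s\,\partial_{z^i}F(x_s)\exp\Bigl\{-\int_t^sb_i(v_{s'})\,ds'\Bigr\}\,ds .
\end{equation}
For an optimal path we put
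\begin{equation}\label{Gamma}
\Gamma=\int_{-\infty}^0\lambda_t\cdot\Bigl(f_1(x_t)-\tfrac12Df(x_t)\dot x_t\Bigr)dt .
\end{equation}
Let $\Gamma_-$ and $\Gamma_+$ be the infimum and the supremum of $\Gamma$ over all optimal paths. To {\em cut} a
path at some time means to discard its later part and to shift that time to $0$. The control of an optimal path
vanishes after the first time at which $Q_t\le0$, and cutting the path there does not change $\Gamma$.
Uniqueness of the optimal path is understood up to this operation. It implies $\Gamma_-=\Gamma_+$.

\begin{thm}\label{main}
Assume (TS), (UF), (DR) and \eqref{regime}. Then $0<V<\infty$, optimal paths exist, and $\Gamma_\pm$ are finite.
Moreover:
\begin{itemize}
\item[(i)] $N/\E N$ and $\hat N/\E\hat N$ converge in distribution to the exponential law with mean $1$, and
$\sigma^2\log\E N\to V$;
\item[(ii)] the means satisfy
\[
\bigl(\Gamma_--o(1)\bigr)\frac h{\sigma^2}-o(1)\ \le\ \log\frac{\E N}{\E\hat N}\ \le\
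\bigl(\Gamma_++o(1)\bigr)\frac h{\sigma^2}+o(1).
\]
\end{itemize}
\end{thm}

By (i), $\P(N>n)=e^{-n/\E N}+o(1)$ uniformly in $n$, and likewise for $\hat N$. This gives the following.

\begin{cor}\label{threshold}
Under the assumptions of Theorem \ref{main}, let $\mathcal D=\sup_n|\P(N>n)-\P(\hat N>n)|$.
If $h/\sigma^2\to0$, then $\mathcal D\to0$. Suppose in addition that $0\notin[\Gamma_-,\Gamma_+]$. Then
$\mathcal D\to0$ only if $h/\sigma^2\to0$, and $\mathcal D\to1$ if $h/\sigma^2\to\infty$.
\end{cor}

\section{The optimal paths}

In this section we show that a path of nearly minimal action uses almost all of its control shortly before the end
of the burst. This is what keeps the numerical error from accumulating while the trajectory circles near $L$.

\subsection{The motion near the limit cycle}

Put $J=[k\Tb,(k+1)\Tb+1]$. The following lemma is proved in the appendix.

\begin{lem}\label{steer}
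There is $\delta_0>0$ with the following properties. Let $\theta\in\R$ and $t\in J$, and let $B$ be the ball of radius
$2\delta_0$ about $\bar y=\phi(\theta+t)$.
\begin{itemize}
\item[(a)] If $\dot\lambda_s=-Df(\phi(\theta+s))^T\lambda_s$ and $\lambda^0=0$ on $[0,k\Tb]$, then $\lambda=0$.
\item[(b)] Every $y\in B$ can be reached from $\phi(\theta)$ in time $t$ with action at most $C|y-\bar y|^2$.
\item[(c)] Fix $K$. Let $x_s$ solve \eqref{sde} or \eqref{scheme} with $|x_0-\phi(\theta)|\le K\sigma$. For small
$\sigma$, and with constants depending on $K$, we have on $B$
\[
\P\Bigl(x_t\in dy,\ \sup_{s\le t}|x_s-\phi(\theta+s)|\le C(\sigma+|x_t-\bar y|)\Bigr)
\ge c\,\sigma^{-k-1}e^{-C|y-\bar y|^2/\sigma^2}\,dy .
\]
\end{itemize}
\end{lem}

We decrease $\delta_0$ so that $L$ attracts its $\delta_0$-neighborhood exponentially. The distances of a point and of a
piece of a path from the cycle are measured by
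\[
d(x)=\delta_0\wedge\dist(x,L),\qquad
\rho_t=\delta_0\wedge\min_\theta\max_{t-r\le s\le t}|x_s-\phi(\theta+s)| .
\]
Note that $d(x_t)\le\rho_t$.

\begin{lem}\label{return}
There are $\eta_0>0$ and an integer $T_1>r$ with the following property. Let $x$ be a continuous path in $\X$ on
$[t,t+T_1]$, and let $y$ solve \eqref{ode} with $y_t=x_t$. Suppose that $d(x_t)<\delta_0$, or that $Q_s\ge-\eta_0$ along
$x$ for $t+r\le s\le t+T_1$. Then
\begin{equation}\label{contr}
\rho_{t+T_1}\le\tfrac12d(x_t)+C\max_{[t,t+T_1]}|x-y| .
\end{equation}
\end{lem}

\begin{proof}
Take $t=0$. By \eqref{vmax}, a solution of \eqref{ode} with $|v_0|>v_{\max}+r\sup|F|+1$ has $Q_r\le-1$. The remaining
initial points form a compact set. By (UF), this set is covered by the open sets $\{d(y_s)<\delta_0\}$, $s\ge0$, and
$\{Q_s<-\eta\}$, $s\ge r$, $\eta>0$. A finite subcover and exponential stability give $\eta_0$ and $T_1$ such that every
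solution $y$ satisfies one of two alternatives: either $\rho_{T_1}\le\frac12d(y_0)$ along $y$, or $Q_s\le-2\eta_0$ along $y$ for
some $s\in[r,T_1]$. For large $T_1$, the first alternative holds whenever $d(y_0)<\delta_0$. It implies \eqref{contr} by the
triangle inequality. If it fails, then $\max|x-y|\ge\eta_0$, and \eqref{contr} holds with $C\ge\delta_0/\eta_0$.
\end{proof}

\subsection{Paths of nearly minimal action}

Choose smooth functions $\psi_j$ on $[-r-1,0]$ and $c_0>0$ with $Q^j(\psi_j)\le-c_0$. Joining the voltage of $\phi$ smoothly
to one of the $\psi_j$ shows that $V<\infty$. From now on we take $\eta_0<\min\{1,c_0/2\}$, and also smaller than the minimum of
$Q_t$ along $\phi$. On any controlled path $\rho_t\to0$ as $t\to-\infty$, and hence $Q_t>\eta_0$ for all sufficiently negative $t$.

\begin{lem}\label{push}
Let $0\le\eta\le\eta_0$. Consider a controlled path with $I\le V+1$ for which $0$ is the first time with $Q_t\le\eta$. It can be
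modified on $[-r-1,0]$ so that $Q_0\le-\eta$ and the action grows by at most $C\eta$. Consequently, every controlled path with
$Q_0\le\eta$ has $I\ge V-C\eta$.
\end{lem}

\begin{proof}
By \eqref{vmax}, $|v|\le v_{\max}$. Hence the norm of $v$ in $H^1[-r-1,0]$ is at most $C$. Choose $j$ with $Q^j(v)\le\eta$.
Let $\chi$ be a smooth function equal to $0$ before $-r-1$ and to $1$ after $-r$. Replace $v$ by $v+\epsilon\chi(\psi_j-v)$, where
$\epsilon=2\eta/c_0$, and replace $z$ by the corresponding response. By convexity, the new value of $Q^j$ is at most
$\eta-c_0\epsilon=-\eta$. By \eqref{clamp}, the control $u=\dot v-F(x)$ changes by at most $C\epsilon$ in $L^2$. For the last
assertion we may assume $I\le V+1$, and we cut the path at the first time with $Q_t\le\eta$.
\end{proof}

\begin{df}
A controlled path is {\em $\eta$-optimal} if $I\le V+\eta$, $Q_0\le\eta$, and there is $S\in[r,\infty]$ such that $x_t\in L$ and
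$u_t=0$ for $t\le-S$, while $Q_t\ge-\eta$ for $r-S<t\le0$.
\end{df}

\begin{lem}\label{decay}
If a path is $\eta$-optimal with $0\le\eta\le\eta_0$, then
\begin{equation}\label{dec}
d(x_{-s})^2+\int_{-\infty}^{-s}u^2dt\le Ce^{-cs}+C\eta,\qquad s\ge0 .
\end{equation}
Any sequence of $\eta_n$-optimal paths with $\eta_n\to0$ has a subsequence that converges locally uniformly to an optimal
path, and along which the controls converge strongly in $L^2(-\infty,0]$.
\end{lem}

\begin{proof}
Let $I(s)=\frac12\int_{-\infty}^{-s}u^2dt$. Lemma \ref{return} applies on $[t-T_1,t]$ for every $t\le0$: its first hypothesis holds
if $t-T_1\le-S$, and its second holds otherwise. With Gronwall's inequality, it gives
\[
d(x_t)\le\tfrac12d(x_{t-T_1})+C\|u\|_{L^2[t-T_1,t]} .
\]
We iterate this bound and use Minkowski's inequality to obtain
\begin{equation}\label{diss}
d(x_{-s})^2+\int_{-\infty}^{-s}d(x_t)^2dt\le CI(s).
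\end{equation}

We next prove a converse inequality. Let $s\ge r$ and $d(x_{-s})<\delta_0$. By Lemma \ref{steer}(b), the part of the path before
$-s$ can be replaced by one of action at most $Cd(x_{-s})^2$. This does not affect $Q_0$. By Lemma \ref{push}, the new path
has action at least $V-C\eta$. Therefore
\begin{equation}\label{splice}
I(s)\le C_0\,d(x_{-s})^2+C_0\eta,\qquad s\ge r .
\end{equation}
If $d(x_{-s})=\delta_0$, then \eqref{splice} holds trivially for a large $C_0$.

The function $\Theta(s)=(I(s)-C_0\eta)^+$ is nonincreasing. By \eqref{splice} and \eqref{diss}, for $s\ge r$ and $M>0$,
\[
M\,\Theta(s+M)\le\int_s^\infty\Theta\le C\bigl(\Theta(s)+\eta\bigr).
\]
With $M=2C$ this reads $\Theta(s+M)\le\frac12(\Theta(s)+\eta)$. Iteration and \eqref{diss} yield \eqref{dec}.

Now take a sequence as in the lemma. The endpoints $x_0$ are bounded: this follows from \eqref{vmax} if $S>r$, and from
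$x_{-r}\in L$ if $S=r$. Along a subsequence, the controls converge weakly and the paths converge locally uniformly. By
\eqref{dec}, the limit is a controlled path. It has $Q_0\le0$, so its action is at least $V$. The actions along the sequence are
at most $V+\eta_n$. Thus the limit is optimal and the norms of the controls converge, which gives strong convergence.
\end{proof}

A controlled path with $Q_0\le0$ and $I\le V+\eta$, cut at the first time with $Q_t\le0$, is $\eta$-optimal with $S=\infty$.
Lemma \ref{decay} therefore shows that optimal paths exist. It also shows that their controls are uniformly bounded in $L^1$.
Since $|\Gamma|\le C(\|u\|_1+\|u\|_2^2)$, the numbers $\Gamma_\pm$ are finite. If $V$ were $0$, an optimal path would lie on $L$ by
\eqref{diss}, which contradicts (TS). This proves the first assertion of Theorem \ref{main}.

\begin{lem}\label{adjoint}
The costate of an optimal path satisfies
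\begin{equation}\label{adj}
\dot\lambda=-Df(x)^T\lambda
\end{equation}
on $(-\infty,-r)$. If one of the threshold functionals is nonpositive at time $0$, then \eqref{adj} holds on $(-\infty,0)$. If the
path lies on $L$ with zero control before a time $-S\le-r$, then $\lambda=0$ before $-S$.
\end{lem}

\begin{proof}
The components $1,\dots,k$ of \eqref{adj} follow from \eqref{costate}. Perturb $v$ by $\epsilon\varphi$, where
$\varphi\in C_c^\infty(-\infty,-r)$, or $\varphi\in C_c^\infty(-\infty,0)$ in the threshold case. The constraint $Q_0\le0$ is preserved.
The variation $y^i$ of $z^i$ solves $\dot y^i=-b_iy^i+\varphi\,\partial_vg^i$. By Fubini's theorem, the first variation of the action is
\[
\int u\Bigl(\dot\varphi-\varphi\,\partial_vF-\sum_iy^i\partial_{z^i}F\Bigr)dt
=\int\bigl(u\dot\varphi-\varphi\,\lambda\cdot Df(x)\e\bigr)dt .
\]
It must vanish, and this is the remaining component of \eqref{adj}. The last assertion follows from Lemma \ref{steer}(a).
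\end{proof}

\section{The probability of escape}

We write $\P^0_x$ and $\P^1_x$ for the laws of the voltage traces of \eqref{sde} and \eqref{scheme} started at $x$. Put
\[
T=T_1\lceil\log^3(1/\sigma)\rceil,\qquad \B=\{x:\ \dist(x,L)\le\sqrt\sigma\},\qquad \varkappa=h+\sigma^2 .
\]

\subsection{The likelihood ratio}

Fix the initial state. For a continuous trace $v$, let $z$ and $\hat z$ be the responses of the exact and of the discretized gating
equations. In this section, $x=(v,z)$ and $\hat x=(v,\hat z)$ are built from the {\em same} trace. Define
\[
\zeta_t=f_h(\hat x_\ut)-f(\hat x_t),\qquad D_t=F_h(\hat x_\ut)-F(x_t)=\zeta^0_t+F(\hat x_t)-F(x_t).
\]
The gating equations are linear in $z$, so
\begin{equation}\label{zdiff}
\hat z^i_t-z^i_t=\int_0^t\zeta^i_s\exp\Bigl\{-\int_s^tb_i(v_{s'})\,ds'\Bigr\}\,ds .
\end{equation}
In addition,
\begin{equation}\label{Dbound}
|\zeta_t|\le C\bigl(h+|v_t-v_\ut|\bigr),\qquad |D_t|\le|\zeta_t|+C\int_0^te^{-b(t-s)}|\zeta_s|\,ds .
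\end{equation}
Under $\P^\iota_x$, $\iota\in\{0,1\}$, the trace has the bounded adapted drift $F(x_t)+\iota D_t$. By Girsanov's theorem, the logarithm
of the density of $\P^1_x$ with respect to $\P^0_x$ up to time $t$ is
\begin{equation}\label{LR}
\Lambda_t=\frac1{\sigma^2}\int_0^tD_s\bigl(dv_s-F(x_s)\,ds\bigr)-\frac1{2\sigma^2}\int_0^tD_s^2\,ds .
\end{equation}

\begin{proof}[Proof (Proposition \ref{short})]
By \eqref{Dbound}, the second moments of $\zeta_s$ and $D_s$ under $\P^1_x$ are at most $C(h^2+\sigma^2h)$. The relative entropy of the
two laws on $[0,t]$ is therefore at most $Ct(h+h^2/\sigma^2)$, and Pinsker's inequality gives the first claim. Equation \eqref{scheme}
is \eqref{sde} with the additional drift $\zeta$. Gronwall's inequality gives the second claim.
\end{proof}

\subsection{The escaping trajectories}

\begin{thm}\label{ratio}
Under the assumptions of Theorem \ref{main}, uniformly in $x\in\B$, we have $\sigma^2\log\P^\iota_x(\tau\le T)\to-V$ for $\iota=0,1$, and
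\[
h\Gamma_--o(\varkappa)\ \le\ \sigma^2\log\frac{\P^1_x(\tau\le T)}{\P^0_x(\tau\le T)}\ \le\ h\Gamma_++o(\varkappa).
\]
\end{thm}

We use the following result of F\"ollmer \cite{Fol} (see also \cite{Leh}). Let $\tilde\P$ have finite relative entropy $\mathcal H$ with
respect to the law of a Wiener process $w$ on $[0,T]$. Then there is an adapted process $a$ such that $w_t-\int_0^ta_s\,ds$ is a Wiener
process under $\tilde\P$, and $\frac12\tilde\E\int_0^Ta_s^2\,ds=\mathcal H$.

\begin{proof}[Proof (Theorem \ref{ratio})]
Let $A=\{\tau\le T\}$ and fix $\iota$. Let $\phi(\theta)$ be a point of $L$ nearest to the initial state.

\medskip\noindent{\em Step 1: a lower bound for the probability.}
Take an optimal path, cut at the first time with $Q_t\le\sigma^{1/3}$, and modify it by Lemma \ref{push} so that $Q_0\le-\sigma^{1/3}$.
By \eqref{dec}, it is within $\sigma$ of $L$ at time $-T/2$. We use Lemma \ref{steer}(b) to reach its position at that time from
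$\phi(\theta)$. The result is a path $x'$ with control $u'$ on an interval $[0,t_1]$, $r\le t_1\le T$. It starts at $\phi(\theta)$, has
$Q_{t_1}\le-\sigma^{1/3}$, and has action at most $V+C\sigma^{1/3}$.

Let $\P'$ be the law of the trace $v'_t+v_0-v'_0+\sigma w_t$ on $[0,t_1]$. This trace belongs to $A$ if $\sigma\max|w|\le\sqrt\sigma$.
Hence $\P'(\tau\le t_1)\ge1-T\sigma$. The relative entropy of $\P'$ with respect to $\P^\iota_x$ on $[0,t_1]$ is
\[
\mathcal H'=\frac1{2\sigma^2}\,\E'\int_0^{t_1}\bigl(u'+F(x')-F(x)-\iota D\bigr)^2dt .
\]
By \eqref{clamp} and \eqref{Dbound}, $|F(x')-F(x)|+|D|\le C(\sqrt\sigma+\sigma\max|w|)$. Thus $\sigma^2\mathcal H'\le V+C\sigma^{1/3}$.
The entropy inequality $-\P'(E)\log\P^\iota_x(E)\le\mathcal H'+\log2$, with $E=\{\tau\le t_1\}$, now gives
\begin{equation}\label{lower}
-\sigma^2\log\P^\iota_x(A)\le V+C\sigma^{1/3}.
\end{equation}

\medskip\noindent{\em Step 2: the conditioned trace.}
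Let $\tilde\P=\P^\iota_x(\,\cdot\mid A)$. Its relative entropy is $-\log\P^\iota_x(A)$. By F\"ollmer's result, under $\tilde\P$,
\begin{equation}\label{cond}
dv_t=\bigl(F(x_t)+\iota D_t+u_t\bigr)dt+\sigma\,d\tilde w_t,\qquad \tilde\E\,\mathcal I=-\sigma^2\log\P^\iota_x(A),
\end{equation}
where $\tilde w$ is a Wiener process and $\mathcal I=\frac12\int_0^Tu^2dt$. Put $\beta_t=\tilde w_t-\tilde w_\ut$. Let $\mathcal G$ be the event
\[
\sigma\max_{t\le T}|\tilde w_t|\le\sqrt\sigma,\qquad \max_{j=0,\dots,T-1}\int_j^{j+1}\beta^2dt\le h,\qquad
\max_{t\le T}\Bigl|\int_0^t\beta\,ds\Bigr|\le h^{2/3}.
\]
Each integral of $\beta^2$ here has mean $h/2$ and variance $O(h^3)$. On the grid, $\int_0^t\beta\,ds$ is a centered random walk of
variance $th^2/3$. Under the second condition it varies by at most $h$ within one step. The inequalities of Chebyshev and Doob give
$\tilde\P(\mathcal G^c)\le CT\sigma^{2/3}\le\sigma^{1/3}$.

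We have $|v_t-v_\ut|\le Ch+\int_\ut^t|u|\,ds+\sigma|\beta_t|$ and $2\sigma\sqrt h\le\varkappa$. On $\mathcal G\cap\{\mathcal I\le V+1\}$, formulas
\eqref{zdiff} and \eqref{Dbound} therefore give
\begin{equation}\label{sizes}
\|\zeta\|_{L^2[j,j+1]}+\|D\|_{L^2[j,j+1]}+|\hat z_t-z_t|\le C\varkappa,\qquad |v_t-v_\ut|+|D_t|\le C\sqrt\sigma ,
\end{equation}
for all $j<T$ and $t\le T$.

On the same event, we associate a controlled path with the trace. Let $x'$ start at $\phi(\theta)$, let its voltage have the same increments
as $v-\sigma\tilde w$, and let $z'$ be the exact response. By \eqref{clamp}, $|x'-x|\le C\sqrt\sigma$. The control of $x'$ is
$u'=u+\iota D+F(x)-F(x')$, so $|u'-u|\le C\sqrt\sigma$. Extend $x'$ to negative times along $L$ and cut it at $\tau$. We obtain a
controlled path with
\[
Q_0\le C\sqrt\sigma,\qquad Q_t\ge-C\sqrt\sigma\quad\mbox{for }r-\tau<t\le0 .
\]
By Lemma \ref{push}, its action is at least $V-C\sqrt\sigma$. It follows that $\mathcal I\ge V-C\sqrt{\sigma T}$ on all of $\mathcal G$.

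Together with \eqref{lower} and \eqref{cond}, this proves the first assertion of the theorem. It also shows that
$\tilde\E(\mathcal I-V)^+\le C\sigma^{1/3}$. Hence the event
\[
\mathcal G'=\mathcal G\cap\{\mathcal I\le V+\tfrac12\sigma^{1/4}\}
\]
has $\tilde\P$-probability tending to $1$. On $\mathcal G'$, the associated path is $\sigma^{1/4}$-optimal with $S=\tau$.

\medskip\noindent{\em Step 3: the leading term of the likelihood ratio.}
By \eqref{LR} and \eqref{cond},
\[
\sigma^2\Lambda_\tau=\int_0^\tau uD\,dt+\sigma\int_0^\tau D\,d\tilde w+\bigl(\iota-\tfrac12\bigr)\int_0^\tau D^2dt .
\]
On $\mathcal G'$ we have $\int_0^TD^2dt\le CT\varkappa^2=o(\varkappa)$. If we stop the stochastic integral when this bound is exceeded, we see
that the second term is $O(\sigma\varkappa\sqrt T)=o(\varkappa)$ in probability.

For the first term, shift the time $\tau$ to $0$, and define $\lambda$ on $[-\tau,0]$ by \eqref{costate} from the present $x$ and $u$.
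Taylor's formula gives $D=\zeta^0+\sum_i\partial_{z^i}F(x)(\hat z^i-z^i)+O(\varkappa^2)$. By \eqref{zdiff} and Fubini's theorem, on $\mathcal G'$
the first term equals
\[
\mathcal J+O(\varkappa^2\sqrt T),\qquad\mbox{where}\qquad \mathcal J=\int_{-\tau}^0\lambda\cdot\zeta\,dt .
\]

\medskip\noindent{\em Step 4: the limit.}
We claim that the distance from $\mathcal J$ to $[h\Gamma_-,h\Gamma_+]$ is $o(\varkappa)$, uniformly on $\mathcal G'$ and in $x\in\B$.
This is a deterministic statement. Take any sequence of values $\sigma\to0$, of initial states, and of outcomes in $\mathcal G'$. By Lemma
\ref{decay}, we may pass to a subsequence along which the associated paths converge to an optimal path $x^*$, and their controls converge
in $L^2$ to its control $u^*$. We may also assume that $h/\varkappa\to\gamma\in[0,1]$ and $\tau\to S\in[r,\infty]$. It suffices to show that
$\mathcal J/\varkappa\to\gamma\,\Gamma(x^*)$.

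Extend $\lambda$ and $\zeta$ by zero before $-\tau$. The costate $\lambda^*$ of $x^*$ vanishes before $-S$ by Lemma \ref{adjoint}. By
\eqref{costate}, $\lambda\to\lambda^*$ in $L^2[-s,0]$ for every $s$. Moreover, \eqref{dec} and \eqref{costate} give
$\|\lambda\|_{L^2[-j-1,-j]}\le Ce^{-cj}+C\sigma^{1/8}$. Hence, by \eqref{sizes},
\begin{equation}\label{tail}
\frac1\varkappa\Bigl|\int_{-\infty}^{-s}\lambda\cdot\zeta\,dt\Bigr|\le Ce^{-cs}+CT\sigma^{1/8}.
\end{equation}

It remains to find the weak limit of $\zeta/\varkappa$, which is bounded in $L^2[-s,0]$. On compact subsets of $(-S,0]$, with $\ut$ now
referring to the shifted grid,
\[
\zeta_t=h\bigl(f_1(x^*_t)+o(1)\bigr)-\bigl(Df(x^*_t)+o(1)\bigr)\Bigl(\int_\ut^ty_{s'}\,ds'+\sigma\beta_t\e\Bigr).
\]
Here the $o(1)$ terms are uniform, and $y_t=\bigl(F(x_t)+\iota D_t+u_t,\ g_h(\hat x_\ut)\bigr)$ converges to $\dot x^*$ in $L^2$.
The operators $y\mapsto h^{-1}\int_\ut^ty$ have norm at most $1$ in $L^2$. For a continuous $y$, and hence for every $y\in L^2$, the
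images converge weakly to $y/2$. The functions $\sigma\beta/\varkappa$ are locally bounded in $L^2$, and their primitives are
$O(\sigma h^{2/3}/\varkappa)=O(h^{1/6})$. So they converge weakly to $0$. Therefore $\zeta/\varkappa$ converges weakly to
$\gamma\bigl(f_1(x^*)-\frac12Df(x^*)\dot x^*\bigr)$. Since $\lambda$ converges strongly, \eqref{tail} gives
$\mathcal J/\varkappa\to\gamma\,\Gamma(x^*)$, as claimed.

\medskip\noindent{\em Step 5: conclusion.}
We have shown that $h\Gamma_--o(\varkappa)\le\sigma^2\Lambda_\tau\le h\Gamma_++o(\varkappa)$ with probability tending to $1$, under each of the two
conditioned measures. Now
\[
\frac{\P^1_x(A)}{\P^0_x(A)}=\E^0_x\bigl(e^{\Lambda_\tau}\mid A\bigr),\qquad
\frac{\P^0_x(A)}{\P^1_x(A)}=\E^1_x\bigl(e^{-\Lambda_\tau}\mid A\bigr).
\]
We bound each expectation from below by restricting it to the event on which the estimate holds. The first identity gives the lower bound of
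the theorem, and the second gives the upper bound.
\end{proof}

\section{The exit problem}

In this section $x_t$ denotes either of the processes \eqref{sde} and \eqref{scheme}. The Markov property is used only at multiples of $h$.

\begin{thm}\label{exit}
Under the assumptions of Theorem \ref{main}, let the process start on $L$ and put $m=\E\tau$. Then $\tau/m$ converges in distribution to the
exponential law with mean $1$, and
\begin{equation}\label{qm}
q:=\inf_{x\in\B}\P_x(\tau\le T)=\bigl(1+o(1)\bigr)\frac Tm .
\end{equation}
\end{thm}

The proof needs two auxiliary lemmas. Both rest on the following consequence of Lemma \ref{return}. Put
$\Omega_t=1+\max_{s\le T_1}|w_{t+s}-w_t|$. Since $h\le\sigma$, Gronwall's inequality bounds the maximum in \eqref{contr} by $C\sigma\Omega_t$. Thus
\begin{equation}\label{drift}
\rho_{t+T_1}\le\tfrac12d(x_t)+C\sigma\Omega_t\qquad\mbox{on }\{\tau>t+T_1\}.
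\end{equation}
Iterating $T/T_1$ times and applying Markov's inequality, we get
\begin{equation}\label{near}
\P(\tau>t+T,\ x_{t+T}\notin\B)\le C\sqrt\sigma\,\P(\tau>t).
\end{equation}

\subsection{Regeneration}

By the {\em segment} at time $t$ we mean the trajectory on $[t-r,t]$. If $\mu$ is a law on segments, $\P_\mu$ refers to the process whose
segment at time $0$ has law $\mu$. Under $\P_\mu$, we let $\tau$ be the first $t\ge0$ with $Q_t\le0$.

\begin{lem}\label{regen}
There is a law $\mu$, concentrated on segments with $\rho\le C\sigma$, and there is a randomized stopping time $R\ge k\Tb$, with the following
properties. Either $R<\tau$ or $R=\infty$. Given $R<\infty$, the segment at time $R$ has law $\mu$ and is independent of $R$. Finally, for all
$x\in\X$,
\begin{equation}\label{tails}
\P_\mu(R\wedge\tau>t)\le Ce^{-ct},\qquad \P_x(R\wedge\tau>t)\le C\sigma^{-1}e^{-ct}.
\end{equation}
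\end{lem}

\begin{proof}
Start the process uniformly in the ball of radius $\sigma$ about $\phi(0)$, and condition it on $\max_{s\le r}|w_s|\le1$. Let $\mu$ be the
law of its segment at time $r$.

Put $Y=\rho/\sigma$. We define a Markov chain of segments, killed at $\tau$. From a segment with $Y>K$, one step runs the process for the time
$T_1$. By \eqref{drift}, we can fix $K$ so large that the expectation of the next value of $Y$, taken over the event of survival, is at most
$\frac34Y$.

A segment with $Y\le K$ lies within $K\sigma$ of $\phi(\theta+\cdot)$ on $[-r,0]$ for some $\theta$. Choose a grid time $t\in J$, depending only on
the segment, such that $\theta+t$ is within $h$ of a multiple of $\Tb$. One step now runs the process for the time $t+r$. The next value of $Y$ has
expectation at most $C$. By Lemma \ref{steer}(c), the law of the next segment dominates $c_1\mu$ for some $c_1>0$. This remains true if we count
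only the trajectories that stay within $C\sigma$ of $\phi(\theta+\cdot)$, and by (TS) these trajectories survive.

Following \cite{Num}, we mark a surviving step of the second kind with probability equal to the density of $c_1\mu$ with respect to the killed
transition law. Let $R$ be the time at which the first marked step ends. It remains to prove \eqref{tails}. Consider the expectation of the next value
of $Y+M$ over the event that the step survives and is not marked. It is at most $\frac34Y+M$ if $Y>K$, and at most $C+(1-c_1)M$ if $Y\le K$.
For a large fixed $M$, both bounds are at most $(1-c)(Y+M)$. The steps have bounded duration, $Y\le C$ on the support of $\mu$, and
$Y\le\delta_0/\sigma$ always. This gives \eqref{tails}.
\end{proof}

Repeating the construction yields regeneration times $R_1<R_2<\dots$. Let $p=\P_\mu(\tau<R)$ be the probability that the burst ends between two
regenerations. Since $R\ge k\Tb$,
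\begin{equation}\label{union}
\P_\mu(\tau\le t)\le C(1+t)\,p .
\end{equation}
With $t=T$, Theorem \ref{ratio} shows that $p\ge e^{-C/\sigma^2}$.

\subsection{The duration of the last excursion}

Put $n_0=\lceil\log^2(1/\sigma)\rceil$ and $T'=2n_0T_1+r+1$, so that $T'=o(T)$.

\begin{lem}\label{last}
$\P_\mu(T'<\tau<R)=o(p)$.
\end{lem}

\begin{proof}
Let $\pi(y)$ be the probability that the process started at $y$ has $Q_t\le0$ for some $t\in[r+1,\sigma^{-3}]$. We first show that
\begin{equation}\label{harnack}
\pi(y)\le p\,\sigma^{-C}\exp\{C_1d(y)^2/\sigma^2\},\qquad y\in\X .
\end{equation}
Since $p\ge e^{-C/\sigma^2}$, we may assume that $d(y)<\delta_0$ and $\pi(y)\ge p$.

Let $|y'-y|\le\sigma^2$. From the voltage trace started at $y'$, subtract $(1-t)^+$ times the difference of the two initial voltages. This does not
change the event defining $\pi$. By \eqref{clamp}, the new trace has the drift of the process started at $y$, up to an error of at most
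$C\sigma^2e^{-ct}$. Its law therefore has a density $\exp\{\mathcal M-\frac12\langle\mathcal M\rangle\}$ with respect to the law of the trace started at
$y$, where $\mathcal M$ is a martingale and $\langle\mathcal M\rangle\le C\sigma^2$. H\"older's inequality gives
\[
\pi(y)\le\pi(y')^{1-\epsilon}\exp\{C\sigma^2/\epsilon\},\qquad 0<\epsilon<1 .
\]
We take $\epsilon=\sigma^2$ and use $\pi(y)\ge e^{-C/\sigma^2}$ to conclude that $\pi(y')\ge c\,\pi(y)$.

By Lemma \ref{steer}(c), the process started from $\mu$ is within $\sigma^2$ of $y$ at a suitable grid time in $J$ with probability at least
$c\sigma^{k+1}e^{-Cd(y)^2/\sigma^2}$. Hence
\[
\P_\mu(\tau\le\sigma^{-3}+C)\ge c\,\sigma^{k+1}e^{-Cd(y)^2/\sigma^2}\pi(y).
\]
Combined with \eqref{union}, this proves \eqref{harnack}.

The exponential factor in \eqref{harnack} will be offset by the cost of staying away from $L$. Put $Y_n=\rho_{nT_1}/\sigma$ and
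$\Sigma_n=1+\sum_{j\le n}Y_j^2$. By \eqref{drift}, on $\{\tau>nT_1\}$ we have $\Sigma_n\le C+C\sum_{j<n}\Omega_{jT_1}^2$. The variables $\Omega_{jT_1}$
are independent and have Gaussian tails. Thus $\E_\mu(e^{c\Sigma_n};\tau>nT_1)\le C^{n+1}$ for some $c>0$. We interpolate between this bound and
\eqref{tails} by H\"older's inequality. For a sufficiently small $c_2>0$, this gives
\begin{equation}\label{expmom}
\E_\mu\bigl(e^{c_2\Sigma_n};\ R\wedge\tau>nT_1\bigr)\le Ce^{-cn}.
\end{equation}

There is always an $n\in[n_0,2n_0]$ with $C_1Y_n^2\le c_2\Sigma_n$. Otherwise $\Sigma_{2n_0}\ge(1+c_2/C_1)^{n_0}$, which for small $\sigma$ contradicts
$Y_j\le\delta_0/\sigma$. We sum over the possible values of $n$ and apply the Markov property at time $nT_1$. By \eqref{tails}, \eqref{harnack} and
\eqref{expmom},
\begin{align*}
\P_\mu(T'<\tau<R)&\le\P_\mu(R\wedge\tau>\sigma^{-3})
+\sum_{n=n_0}^{2n_0}\E_\mu\bigl(\pi(x_{nT_1});\ C_1Y_n^2\le c_2\Sigma_n,\ R\wedge\tau>nT_1\bigr)\\
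&\le Ce^{-c/\sigma^3}+Cp\,\sigma^{-C}e^{-cn_0}=o(p).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof (Theorem \ref{exit})]
Let $x\in\B$. We decompose according to the last regeneration and apply Lemma \ref{last}:
\begin{equation}\label{renew}
\P_x(\tau\le T)\ge\bigl(1-o(1)\bigr)\,p\sum_{j\ge1}\P_x(R_j\le T-T').
\end{equation}
The left side is exponentially small by Theorem \ref{ratio}. With \eqref{tails}, this implies $\P_x(R_1\le T')\to1$ uniformly in $x\in\B$. Then
\eqref{renew} shows that $p\le e^{-c/\sigma^2}$.

Let $\ell=\E_\mu(R\wedge\tau)$, so that $c\le\ell\le C$. By regeneration, $\E_\mu\tau=\ell/p$, and hence $m=(1+o(1))\ell/p$. For fixed $a>0$ and
$s=ap/\ell$, Lemma \ref{last} and \eqref{tails} give
\[
\E_\mu e^{-s\tau}=\frac{\E_\mu(e^{-s\tau};\ \tau<R)}{1-\E_\mu(e^{-sR};\ R<\tau)}
=\frac{p\,(1+o(1))}{p+s\ell\,(1+o(1))}\longrightarrow\frac1{1+a}.
\]
Since $R_1\le T'$ with probability tending to $1$, this proves the exponential law.

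The increments $R_{j+1}-R_j$, given that they are finite, are independent, with mean $\ell+o(1)$ and bounded variance. Also $pT\to0$. By Chebyshev's
inequality, for each $\epsilon>0$ the terms of \eqref{renew} with $j\le(1-\epsilon)T/\ell$ tend to $1$ uniformly. Therefore
$q\ge(1-o(1))pT/\ell=(1-o(1))T/m$.

For the opposite inequality we use the Markov property and \eqref{near}:
\begin{align*}
1\ge\sum_{j\ge0}\P\bigl(jT<\tau\le(j+1)T\bigr)&\ge q\sum_{j\ge0}\P(\tau>jT,\ x_{jT}\in\B)\\
&\ge q\,(1-C\sqrt\sigma)\sum_{j\ge0}\P(\tau>jT)\ \ge\ q\,(1-C\sqrt\sigma)\,\frac mT .\qedhere
\end{align*}
\end{proof}

\subsection{The number of spikes}

\begin{proof}[Proof (Theorem \ref{main})]
The bounds of Theorem \ref{ratio} are uniform on $\B$, so they pass to the infima in \eqref{qm}. By Theorem \ref{exit}, statements (i) and (ii) hold
with the durations of the bursts in place of the spike counts. It remains to show, for either process, that the number $N$ of its spikes satisfies
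\begin{equation}\label{lln}
\E\,|N-\tau/\Tb|=o(m).
\end{equation}

Fix a large integer $M$, and let $n_j$ be the number of spikes completed in $(jM,(j+1)M]$. The drift is bounded, so each upcrossing lasts at least a
fixed positive time with conditional probability at least $1/2$. Hence the conditional second moment of $n_j$, given the past at time $jM$, is bounded by
a constant depending on $M$. If $x_{jM}\in\B$, then with probability tending to $1$ the trajectory stays $o(1)$-close to a translate of $\phi$ during the
block. In that case $|n_j-M/\Tb|\le3$ by (TS).

Next, $\sum_j\P(\tau>jM)\le1+m/M$, and \eqref{near} gives $\sum_j\P(\tau>jM,\ x_{jM}\notin\B)=o(m)$. We also have
\[
|N-\tau/\Tb|\le\sum_{j:\,jM<\tau}|n_j-M/\Tb|+\Bigl(\sum_{j:\,jM<\tau}n_j^2\Bigr)^{1/2}+M/\Tb ,
\]
where the last two terms account for the final, incomplete block. Taking expectations, we find $\E|N-\tau/\Tb|\le(3/M+o(1))m$. Since $M$ is arbitrary,
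\eqref{lln} follows.
\end{proof}

\begin{rem}
The continuous interpolation is not essential. Theorem \ref{main} also holds if {\em both} traces are read only at the multiples of $h$, are
interpolated linearly, and are tested by $Q$ only at these times. The stopping rule is again the same functional of the two traces. The values of $Q_t$
change by at most twice the modulus of continuity of $v$ at scale $h$. This error is $O(\sqrt\sigma)$ on the events used in Steps 1 and 2 of Section 4.2,
and it is $O(\sigma\Omega_t)$ in \eqref{drift}. In each place it is absorbed by a term already present.
\end{rem}

\section{Lower bounds}

We now exhibit two situations in which $\Gamma_->0$. In both, Corollary \ref{threshold} shows that a scheme in the range \eqref{regime} reproduces the law
of the number of spikes if and only if $h=o(\sigma^2)$.

\subsection{Accurate integration of the drift}

\begin{thm}\label{rk}
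Assume (TS), (UF) and (DR), and let $f_1=\frac12Df\,f$. Suppose that every optimal path meets a voltage threshold at the first time with $Q_t\le0$. For an
optimal path cut at that time, $\Gamma=\frac14u_0^2$, where $u_0$ is the final value of the control. Moreover, $\Gamma_->0$.
\end{thm}

\begin{proof}
By Lemma \ref{adjoint}, the costate solves \eqref{adj} on $(-\infty,0)$. In particular $u$ and $\dot u=-\lambda\cdot Df\,\e$ belong to $L^2$, so $u_t\to0$ as
$t\to-\infty$. Since $\dot x-f(x)=u\e$,
\[
\Gamma=-\frac12\int u\,\lambda\cdot Df\,\e\,dt=\frac12\int u\dot u\,dt=\frac14u_0^2 .
\]
By \eqref{costate}, $\lambda_0=u_0\e$. Hence \eqref{adj} gives $|u_t|\le e^{C|t|}|u_0|$. By \eqref{dec}, there is an $s$ such that $\int_{-s}^0u^2dt\ge V$ for all
the paths considered. Thus $u_0^2\ge cV$.
\end{proof}

\subsection{An example for the Euler--Maruyama scheme}

Fix $\alpha>0$. Let $k=1$ and $Z=[-5,5]$. For $|v|\le4$, put
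\begin{equation}\label{example}
\dot v=v-2z-\alpha(v-z)(H-1),\qquad \dot z=v-z,\qquad H=\tfrac12\bigl((v-z)^2+z^2\bigr).
\end{equation}
Extend the coefficients in any way allowed by Section 2.1. Take $[v_1,v_2]=[-1,1]$, $r=3$, and
\[
Q(\psi)=\min\bigl\{\psi(0)+\sqrt6,\ \ 3-\psi(0),\ \ \max|\psi|-\tfrac14\bigr\}.
\]
Thus a burst ends when the voltage leaves $(-\sqrt6,3)$ or the oscillations die out.

\begin{thm}\label{ex}
Model \eqref{example} satisfies (TS), (UF) and (DR). Its optimal path is unique, and $V=\alpha/4$. For the Euler--Maruyama scheme, $\Gamma>1/2$. For the
schemes of Theorem \ref{rk}, $\Gamma=3\alpha^2/8$.
\end{thm}

\begin{proof}
With $\xi=v-z$, the system becomes $\dot z=\xi$, $\dot\xi=-z-\alpha\xi(H-1)$, and $\dot H=-\alpha\xi^2(H-1)$. The curve $H=1$ is a limit cycle with multiplier
$e^{-2\pi\alpha}$, on which the voltage is a sinusoid of amplitude $2$ and period $2\pi$. This gives (TS) and (DR). A trajectory with $Q_t\ge0$ for all $t\ge r$
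stays in $|v|\le3$ from time $r$ on and is not at the origin. By LaSalle's principle it tends to the cycle. This gives (UF).

The function $W=\alpha(H-1)^2$ satisfies
\begin{equation}\label{HJ}
\nabla W\cdot f+\tfrac12(\partial_vW)^2=0 .
\end{equation}
Take a controlled path, cut at the first time with $Q_t\le0$. It stays in $|v|\le3$, and by \eqref{HJ},
\[
I=W(x_0)+\frac12\int(u-\partial_vW)^2dt .
\]
Note that $H\ge v^2/4$, with equality only if $\xi=z$. There are three ways for the path to end.
\begin{itemize}
\item If $v_0=3$, then $H\ge9/4$, and $W(x_0)>\alpha/4$.
\item If $|v|\le1/4$ on $[-3,0]$, then $|z_0|\le5e^{-3}+1/4<1/2$. Hence $H<1/2$, and again $W(x_0)>\alpha/4$.
\item If $v_0=-\sqrt6$, then $W(x_0)\ge\alpha/4$, with equality only at the point $\xi=z=-\sqrt6/2$.
\end{itemize}
Follow the system with the feedback $u=\partial_vW=2\alpha\xi(H-1)$ backwards from this point. It reads $\dot z=\xi$, $\dot\xi=-z+\alpha\xi(H-1)$, which is the
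original system with the signs of $t$ and $\xi$ reversed. So the path tends to $L$ as $t\to-\infty$, and $H$ increases along it from $1$ to $3/2$, with
$\dot H=\alpha\xi^2(H-1)$. This is the unique optimal path, and $V=\alpha/4$. Its final control satisfies $u_0^2=3\alpha^2/2$, and Theorem \ref{rk} gives the last
assertion.

Differentiating \eqref{HJ}, we see that $\nabla W(x_t)$ solves \eqref{adj}. Its voltage component is $u$. Its other component, $2\alpha(H-1)(z-\xi)$, vanishes at
$t=0$. Hence $\lambda_t=\nabla W(x_t)$. For the Euler--Maruyama scheme $f_1=0$, and so
\[
\Gamma=\frac12\int\dot\lambda\cdot\dot x\,dt=\frac12\int\dot x\cdot\nabla^2W\,\dot x\,dt
=\alpha\int\Bigl(\dot H^2+(H-1)(\dot z^2+\dot\xi^2)\Bigr)dt .
\]
All three terms are nonnegative, and the first has a positive integral. Since $\dot z=\xi$,
\[
\Gamma>\alpha\int(H-1)\xi^2dt=\int\dot H\,dt=\frac12 .\qedhere
\]
\end{proof}

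The sign of $\Gamma$ has a simple meaning here. An Euler step follows the tangent to the orbit and so moves slightly outwards. The resulting drift is of order
$h$ and is hidden by the noise when $h=o(\sigma)$. It nevertheless lowers the barrier by an amount of order $h$, and the escape rate compares this amount with
$\sigma^2$.

We close with the limits of these results. They concern $\sigma\to0$ with the model fixed. They do not imply that the histograms in \cite{HM09}, which were computed
at one noise level, are inaccurate. We have not verified (TS) and (UF), or computed $\Gamma$, for the parameter values used there. Noise in the slow variable
(type II in \cite{HM09}) is not covered. Neither are schemes in which the noise enters the intermediate stages, such as the stochastic Heun method.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[Proof (Lemma \ref{steer})]
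(a) If $\lambda^0=0$, the adjoint equation reduces to $\dot\lambda^i=b_i\lambda^i$ and $\sum_i\lambda^i\partial_vg^i=0$. Over one period, $\lambda^i$ is multiplied by
$\nu_i=\exp\int_0^\Tb b_i\,dt$. Hence
\[
\sum_{i=1}^k\nu_i^{\,j}\,\lambda^i_s\,\partial_vg^i(\phi(\theta+s))=0,\qquad 0\le s\le\Tb,\quad j=0,\dots,k-1 .
\]
By (DR), the $\nu_i$ are distinct, so each product $\lambda^i\partial_vg^i$ vanishes on $[0,\Tb]$. If $\partial_vg^i$ vanished identically on $L$, we would have
$\ddot z^i=-b_i\dot z^i$ there, and the periodic function $z^i$ would be constant. This is excluded by (DR). Thus $\lambda^i$ vanishes somewhere, and therefore
everywhere.

(b) Let $U(t,s)$ be the propagator of the linearization of \eqref{ode} along $\phi(\theta+\cdot)$. By (a) and compactness, the matrix
\[
G=\int_0^tU(t,s)\,\e\e^T\,U(t,s)^Tds
\]
is invertible, uniformly in $\theta$ and in $t\in J$. Put $\kappa_s=\int_0^sG^{-1/2}U(t,s')\e\,ds'$. The components of $\dot\kappa$ are orthonormal in $L^2[0,t]$.

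Let $\omega$ be a continuous function on $[0,t]$ with $\omega_0=0$, and let $a\in\R^{k+1}$. Solve \eqref{sde} or \eqref{scheme} from $x_0$, with
$\omega+a\cdot\kappa$ in place of $\sigma w$, and let $\Psi(a)$ be the value at time $t$. Put $\epsilon=|x_0-\phi(\theta)|+\max|\omega|+h$, with $h=0$ for the exact
equation. Gronwall's inequality, applied to the solution and to its derivative in $a$, gives
\begin{equation}\label{app}
\max_{s\le t}|x_s-\phi(\theta+s)|+\|D\Psi(a)-G^{1/2}\|\le C(\epsilon+|a|).
\end{equation}
So there is $a_0>0$ such that $\|G^{-1/2}D\Psi(a)-{\rm Id}\|\le1/2$ for $|a|\le a_0$ and small $\epsilon$. By the inverse function theorem, $\Psi$ is injective on
this ball and has a bounded Jacobian. If $\delta_0$ and $\epsilon$ are small, the image contains $B$, and
\begin{equation}\label{inv}
|\Psi^{-1}(y)|\le C(\epsilon+|y-\bar y|),\qquad y\in B .
\end{equation}
The control $a\cdot\dot\kappa$ has action $|a|^2/2$. With $\epsilon=0$, this proves (b).

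(c) Write $w=w^\perp+\chi\cdot\kappa$, where $\chi=\int_0^t\dot\kappa\,dw$. The vector $\chi$ is standard normal and independent of $w^\perp$. With probability at
least $1/2$, we have $\max|w^\perp|\le C$. Condition on such a $w^\perp$, and take $\omega=\sigma w^\perp$ and $a=\sigma\chi$. Then $\epsilon\le C\sigma$ and
$x_t=\Psi(\sigma\chi)$. The change of variables formula, together with \eqref{app} and \eqref{inv}, gives (c).
\end{proof}

\end{document}
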